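# STEP LENGTHS FOR WHICH THE GRADIENT METHOD CONVERGES TO A SADDLE POINT OF A STABLE CONCAVE-CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**1.** The discrete gradient method for saddle points goes back to Uzawa [1]. Gol'shtein [2] studied it with steps satisfying

$$\tau_k>0,\qquad \tau_k\to0,\qquad \sum\tau_k=\infty. \tag{1}$$

Our starting point is the theorem of Maistrovskii [3]. It concerns a concave-convex function of class $C^1$ whose set $Z^*$ of saddle points is bounded and is stable with respect to one variable. For sufficiently small steps satisfying (1), the distance from the iterates to $Z^*$ tends to zero. With a small constant step, the iterates eventually stay in a prescribed neighborhood of $Z^*$. The theorem does not say whether the iterates have a limit, or what happens when $Z^*$ is unbounded, as it is for a Lagrange function when multipliers exist but the Slater condition fails.

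In continuous time, convergence to a single saddle point is known under strict or locally strong concavity in one variable [4, 5]. In discrete time, the standard route to a limit is the condition $\sum\tau_k^2<\infty$, which makes a bounded trajectory a quasi-Fejér sequence [6]. The results on exact convergence with a constant step in [3, 7–9] assume curvature and nondegeneracy conditions under which the saddle point is unique. An alternating variant with bilinear coupling is treated in [10]. Averaging [11] and the extragradient method [12] need no stability, but they change the output or the iteration.

Here we determine which steps suffice for the original method. Suppose that the gradient is locally Lipschitz and that stability holds with a power $p\ge2$, as defined in Section 2. For $p=2$, all sufficiently small steps with divergent sum give convergence to a single saddle point. For $p>2$, the same is true of steps with divergent sum for which

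$$\sum\tau_k^{2+\alpha}<\infty,\qquad \alpha=\frac2{p-2}, \tag{2}$$

provided this series has a small enough sum. In both cases the required smallness depends on the function and on the initial distance. The set $Z^*$ may be unbounded, and neither component of the saddle point need be unique (Theorem 2).

For nonincreasing steps, condition (2) is exact in two senses. If it fails, the multipliers can wander forever in a problem with one variable and two constraints that meets all the hypotheses of Maistrovskii's theorem (Theorem 3). If it fails and $Z^*$ is allowed to be unbounded, even convergence to the set is lost (Theorem 4). Thus steps $c(k+1)^{-\gamma}$, with $0<\gamma\le1$ and $c$ small, serve the whole class precisely when $\gamma>(p-2)/(2p-2)$. For arbitrary sequences (1), Theorem 3 gives a necessary and sufficient condition for the convergence of all bounded trajectories in this class.

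Finally, for every stable function of class $C^1$, and nonincreasing steps, square summability can be replaced by a weaker condition that depends on the function (Theorem 1). We make this condition explicit for Hölder gradients, but claim sharpness only for Lipschitz gradients.

**2.** Let $X$ and $Y$ be closed convex sets with nonempty interiors in finite-dimensional Euclidean spaces, and let $Z=X\times Y$. The function $\psi\in C^1(Z)$ is concave in $x$, convex in $y$, and has a nonempty set of saddle points $Z^*=X^*\times Y^*$. We normalize its saddle value to zero. Write $F=(-\psi_x,\psi_y)$ and let $\pi$ be the projection onto $Z$. A *trajectory* is a sequence $z^k=(x^k,y^k)\in Z$, defined from some index onward, such that

$$z^{k+1}=\pi\bigl(z^k-\tau_kF(z^k)\bigr),\qquad\tau_k>0. \tag{3}$$

We call $\psi$ *stable* if, for some $y^\circ\in Y^*$,

$$\psi(x,y^\circ)<0,\qquad x\in X\setminus X^*. \tag{4}$$

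In [3] this is required for every point of $Y^*$. We call $\psi$ *stable of order $p$* if on each bounded subset of $X$, for some $c>0$,

$$\psi(x,y^\circ)\le-c\operatorname{dist}(x,X^*)^p. \tag{5}$$

For $p\ge2$, the class $\mathcal K_p$ consists of the functions that are stable of order $p$ and whose gradients are Lipschitz on bounded sets.

Fix $x^\circ$ in the relative interior of $X^*$ and put

$$z^\circ=(x^\circ,y^\circ),\qquad q(z)=\psi(x^\circ,y)-\psi(x,y^\circ).$$

Both $\psi(x^\circ,y)$ and $-\psi(x,y^\circ)$ lie between $0$ and $q(z)$. Concavity and convexity give

$$(F(z),z-\hat z)\ge\psi(\hat x,y)-\psi(x,\hat y),\qquad z,\hat z\in Z. \tag{6}$$

In particular, $F$ is monotone.

Our estimates are made on the sets

$$B_R=\{z\in Z:\ \|x-x^\circ\|\le R,\ \|y-y^\circ\|\le R\}.$$

Let $M$ and $Q$ be the maxima of $\|F\|$ and $q$ on $B_R$. Let $\omega$ be the modulus of continuity of $F$ on $B_R$; it is subadditive because $B_R$ is convex. Unless otherwise stated, $C$ denotes constants that depend only on $\psi$, $z^\circ$ and $R$.

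**3.** We first show that, where $q$ is small, $-F$ behaves like the gradient of

$$W(z)=\psi(x,y)-2\psi(\bar x,y),$$

where $\bar x$ is the projection of $x$ onto $X^*$. The idea of using $\psi$ as an auxiliary Lyapunov function belongs to [3]. The second term accounts for the motion of $y$ (see the Note at the end).

**Lemma 1.** *Let $\psi$ be stable. There is a nondecreasing function $e:[0,Q]\to[0,\infty)$, with $e(t)\to0$ as $t\to0$, such that for all $z,z'\in B_R$*

$$W(z')-W(z)\ge(F(z),z-z')-\bigl[e(q(z))+3\omega(\|z'-z\|)\bigr]\|z'-z\|. \tag{7}$$

*If $\omega(t)\le Lt^\nu$ with $0<\nu\le1$, and $\psi$ is stable of order $p\ge1+\nu$, then $e(t)\le Ct^{\nu/p}$.*

**Proof.** Let $K=\{x\in X^*:\|x-x^\circ\|\le R\}$. Choose $r\in(0,R]$ so that $K$ contains every point of the affine hull of $X^*$ within distance $r$ of $x^\circ$. For $\tilde x\in K$, the point $x^\circ$ is a convex combination of $\tilde x$, with weight $r/(r+R)$, and of $x^\circ-(r/R)(\tilde x-x^\circ)\in K$. Hence every nonnegative concave function $\chi$ on $K$ satisfies

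$$\chi(\tilde x)\le\kappa\chi(x^\circ),\qquad \kappa=1+R/r. \tag{8}$$

In particular, $0\le\psi(\cdot,y)\le\kappa q(z)$ on $K$.

Let $\xi$ be the component of $\psi_x(\tilde x,y)$ parallel to the affine hull of $X^*$. If $\xi\ne0$ and $0<t\le1$, the points

$$x_\pm=(1-t)\tilde x+t\bigl(x^\circ\pm r\xi/\|\xi\|\bigr)$$

belong to $K$ and lie within $2Rt$ of $\tilde x$. Therefore

$$\kappa q(z)\ge\psi(x_+,y)-\psi(x_-,y)\ge2rt\bigl(\|\xi\|-\omega(2Rt)\bigr).$$

So $\psi(\cdot,y)$ is Lipschitz on $K$ with constant $e_1(q(z))$, where

$$e_1(a)=\inf_{0<t\le1}\Bigl[\frac{\kappa a}{2rt}+\omega(2Rt)\Bigr].$$

Put also $e_2(a)=\max\{\operatorname{dist}(x,X^*):z\in B_R,\ q(z)\le a\}$. Both functions tend to zero with $a$, the second by (4) and compactness.

Let $d=\|z'-z\|$. The projections $\bar x,\bar x'$ belong to $K$, and $\|\bar x'-\bar x\|\le\|x'-x\|$. The segment from $(\bar x',y)$ to $(\bar x',y')$ thus lies in $B_R$, within distance $e_2(q(z))+d$ of $z$. Consequently,

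$$\begin{aligned}
\psi(z')-\psi(z)&\ge(\psi_x(z),x'-x)+(\psi_y(z),y'-y)-\omega(d)d,\\
\psi(\bar x',y)-\psi(\bar x,y)&\le e_1(q(z))\,d,\\
\psi(\bar x',y')-\psi(\bar x',y)&\le(\psi_y(z),y'-y)+\bigl[\omega(e_2(q(z)))+\omega(d)\bigr]d.
\end{aligned}$$

Subtracting twice the last two inequalities from the first gives (7) with $e=2e_1+2\omega\circ e_2$.

Under the additional hypotheses, $e_2(a)\le Ca^{1/p}$. For $0<a\le1$, the choice $t=a^{1/(1+\nu)}$ gives $e_1(a)\le Ca^{\nu/(1+\nu)}\le Ca^{\nu/p}$. Since $e$ is bounded on $[0,Q]$, the last assertion follows. ∎

**4.** Along a trajectory write $q_k=q(z^k)$, $W_k=W(z^k)$, and

$$v^k=\frac{z^k-z^{k+1}}{\tau_k},\qquad n^{k+1}=v^k-F(z^k),\qquad m_k=\tau_k(F(z^k),v^k).$$

By the characterization of a projection,

$$(n^{k+1},z^{k+1}-z)\ge0,\qquad z\in Z, \tag{9}$$

and this holds separately for the $x$- and $y$-components. Taking $z=z^k$, we obtain

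$$\|v^k\|\le\|F(z^k)\|,\qquad\tau_k\|v^k\|^2\le m_k\le\tau_k\|F(z^k)\|^2. \tag{10}$$

For any $z^*\in Z^*$ we have

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-2\tau_k(v^k,z^{k+1}-z^*),$$

$$(v^k,z^{k+1}-z^*)=(F(z^k),z^k-z^*)+(n^{k+1},z^{k+1}-z^*)-m_k.$$

Put $D_k=q_k+(n^{k+1},z^{k+1}-z^\circ)$, so that $D_k\ge q_k$. Then (6) and (9) yield

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2+2\tau_km_k, \tag{11}$$

$$\|z^{k+1}-z^\circ\|^2\le\|z^k-z^\circ\|^2-2\tau_kD_k+2\tau_km_k. \tag{12}$$

If $z^k,z^{k+1}\in B_R$, Lemma 1 takes the form

$$m_k\le W_{k+1}-W_k+\tau_k\bigl[e(q_k)+3\omega(\tau_k\|v^k\|)\bigr]\|v^k\|. \tag{13}$$

**Lemma 2.** *Let $\psi$ be stable, let $\sum\tau_k=\infty$, and let the trajectory be bounded.*

*(i) If $\tau_k\to0$, then $\operatorname{dist}(z^k,Z^*)\to0$.*

*(ii) If $\sum\tau_km_k<\infty$, then $z^k$ converges to a saddle point.*

**Proof.** Let $B_R$ contain the trajectory. In both cases $\|z^{k+1}-z^k\|^2\le\tau_km_k\to0$. We can also choose intervals of indices $I_N=[a_N,N)$, with $a_N\to\infty$, such that

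$$l_N=\sum_{I_N}\tau_k\to\infty,\qquad\sum_{I_N}\tau_km_k\to0.$$

In case (i) it suffices, by (10), to let $l_N$ grow slowly enough. In case (ii) it suffices to let $a_N$ grow slowly enough.

By (12), the sums $\sum_{I_N}\tau_kq_k$ are bounded. For each $\varepsilon>0$ there is $C_\varepsilon$ with $e(t)\le\varepsilon+C_\varepsilon t$. Summing (13) and using (10), we therefore get $\sum_{I_N}\tau_k\|v^k\|^2=o(l_N)$. Hence $v^{k(N)}\to0$ for suitable $k(N)\in I_N$.

By (9), any limit point $\hat z$ of $z^{k(N)}$ satisfies $(F(\hat z),z-\hat z)\ge0$ for all $z\in Z$, and so is a saddle point. Thus $\operatorname{dist}(z^{k(N)},Z^*)\to0$. Summing (11) from $k(N)$ to $N-1$ gives $\operatorname{dist}(z^N,Z^*)\to0$.

In case (ii) we finish by the usual quasi-Fejér argument [6]. Take a limit point $\hat z\in Z^*$. For $j\ge k$,

$$\|z^j-\hat z\|^2\le\|z^k-\hat z\|^2+2\sum_{i\ge k}\tau_im_i,$$

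and the right side can be made arbitrarily small. ∎

**Theorem 1.** *Let $\psi$ be stable and let $\rho>0$. There are $\eta>0$ and a function $\delta\ge0$, with $\delta(t)=o(t)$ as $t\to0$, such that process (3) converges to a saddle point whenever*

$$\|z^0-z^\circ\|\le\rho,\qquad\eta\ge\tau_0\ge\tau_1\ge\cdots,\qquad\sum\tau_k=\infty,\qquad\sum\tau_k\delta(\tau_k)\le1.$$

*If the gradient is Hölder on bounded sets with exponent $\nu\in(0,1)$, and $\psi$ is stable of order $p\ge1+\nu$, then $\delta(t)\le Ct^{p/(p-2\nu)}$ for $t\le\eta$.*

**Proof.** Take $R=\rho+3$, and choose $\eta\le1$ with $\eta M\le1$ and $8\eta\max_{B_R}|W|\le1$. Define

$$\delta(t)=\sup\bigl\{4t[e(a)+3\omega(tv)]v-2tv^2-a:\ 0\le a\le Q,\ 0\le v\le M\bigr\}.$$

The expression in braces vanishes at $a=v=0$ and can be positive only when $a\le Ct$. For small $t$, therefore,

$$0\le\delta(t)\le4Mt\,[e(Ct)+3\omega(Mt)]=o(t).$$

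In the Hölder case the expression is at most

$$(Cta^{2\nu/p}-a)+t(Ct^\nu v^{1+\nu}-v^2)\le Ct^{p/(p-2\nu)}+Ct^{(1+\nu)/(1-\nu)}.$$

The second exponent is no smaller than the first, because $p\ge1+\nu$.

Suppose that $z^0,\dots,z^N\in B_R$. Since $m_k\le2m_k-\tau_k\|v^k\|^2$, inequality (13) gives

$$2\tau_km_k\le4\tau_k(W_{k+1}-W_k)+\tau_k\delta(\tau_k)+\tau_kq_k,\qquad k<N.$$

The steps do not increase, so summation by parts bounds $\sum_{k<N}\tau_k(W_{k+1}-W_k)$ by $2\tau_0\max_{B_R}|W|$. Using (12) as well, we find

$$2\sum_{k<N}\tau_km_k\le2+\sum_{k<N}\tau_kq_k,\qquad\|z^N-z^\circ\|^2+\sum_{k<N}\tau_kq_k\le\rho^2+2.$$

As $\|z^{N+1}-z^N\|\le1$, it follows that $z^{N+1}\in B_R$. By induction these estimates hold for all $N$, and Lemma 2(ii) applies. ∎

The theorem always admits steps with $\sum\tau_k^2=\infty$. Indeed, choose $t_j\downarrow0$ with $t_1\le\eta$ and $\delta(t_j)\le2^{-j-1}t_j$ for $j\ge1$, and repeat each $t_j$ exactly $\lceil t_j^{-2}\rceil$ times.

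**5.** For $\psi\in\mathcal K_p$ we can dispense with monotonicity of the steps. Let $s=p/2$, let $L$ be a Lipschitz constant of $F$ on $B_R$, and put

$$A_k=\|F(z^k)+n^k\|^2,$$

with $n^k=0$ at the initial index. Residuals of this kind are used for extragradient methods in [13]. Below we combine $A_k$ with $W_k$. For the related combination of kinetic energy with $\psi$ in continuous time, see [14].

**Lemma 3.** *Let $\psi\in\mathcal K_p$. There is $\eta_0\in(0,1/4]$ such that, if $z^0,\dots,z^N\in B_R$ and the steps do not exceed $\eta_0$, then*

$$m_k\le\tau_kA_k,\qquad A_{k+1}\le(1+L^2\tau_k^2)A_k\qquad(k<N), \tag{14}$$

$$\sum_{k<N}\tau_kA_k^s\le C(1+T_N),\qquad\text{where }T_N=\sum_{k<N}\tau_k^2A_k. \tag{15}$$

**Proof.** By (9), $(n^k,v^k)\ge0$. Hence

$$\tau_k\|v^k\|^2\le m_k\le\tau_k(F(z^k)+n^k,v^k),$$

so that $\|v^k\|^2\le A_k$ and $m_k\le\tau_kA_k$. Next,

$$F(z^{k+1})+n^{k+1}=v^k+\bigl[F(z^{k+1})-F(z^k)\bigr].$$

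By monotonicity of $F$, the two terms on the right have a nonpositive scalar product. Thus

$$A_{k+1}\le(1+L^2\tau_k^2)\|v^k\|^2, \tag{16}$$

and (14) follows.

We now estimate $W_k$. Let $\bar x$ be the projection of $x^k$ onto $X^*$ and let $d=\|x^k-\bar x\|$. By (5), $d^2\le CD_k^{1/s}$. Also $D_k\le C$, whence $D_k\le CD_k^{1/s}$. By (8), $0\le\psi(\bar x,y^k)\le\kappa D_k$, and therefore

$$|W_k|\le|(\psi_x(z^k),x^k-\bar x)|+Ld^2+\kappa D_k.$$

Since $\psi_x(z^k)=n_x^{k+1}-v_x^k$, the scalar product here equals

$$-(v_x^k,x^k-\bar x)+(n_x^{k+1},x^{k+1}-\bar x)-(n_x^{k+1},x^{k+1}-x^k).$$

The first product is at most $A_k/4+d^2$ in absolute value. The second lies in $[0,\kappa D_k]$, by (8) applied to the nonnegative affine function $\tilde x\mapsto(n_x^{k+1},x^{k+1}-\tilde x)$. By (9), the third lies between zero and

$$(n^{k+1},z^{k+1}-z^k)=m_k-\tau_k\|v^k\|^2\le A_k/4.$$

Altogether,

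$$|W_k|\le\tfrac12A_k+CD_k^{1/s}. \tag{17}$$

Choose $\eta_0$ with $24L\eta_0\le1$ and $4L^2\eta_0\le1$. From (10), (13) and $e(t)\le Ct^{1/p}$ we obtain

$$W_{k+1}-W_k\ge\tfrac34\tau_k\|v^k\|^2-C\tau_kD_k^{1/s}.$$

Put $H_k=A_k-W_k$. By (16) and $\|v^k\|^2\le A_k$,

$$H_{k+1}-H_k\le-\tfrac12\tau_kA_k+C\tau_kD_k^{1/s}.$$

By (17), $H_k\le\frac32A_k+CD_k^{1/s}$, and so

$$H_{k+1}\le(1-\tau_k/3)H_k+(\tau_k/3)\,CD_k^{1/s}.$$

Apply the convex nondecreasing function $t\mapsto[t]_+^s$, where $[t]_+=\max(t,0)$:

$$[H_{k+1}]_+^s\le(1-\tau_k/3)[H_k]_+^s+C\tau_kD_k.$$

We have $H_0\le C$, and (17) also gives $A_k\le2H_k+CD_k^{1/s}$. Summation now yields

$$\sum_{k<N}\tau_kA_k^s\le C+C\sum_{k<N}\tau_kD_k.$$

By (12) and (14), the last sum is at most $R^2+T_N$. ∎

**Theorem 2.** *Let $\psi\in\mathcal K_p$ and $\rho>0$. There is $\eta>0$ such that process (3) converges to a saddle point whenever $\|z^0-z^\circ\|\le\rho$, $\sum\tau_k=\infty$, and*

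$$\sup_k\tau_k\le\eta\quad\text{if }p=2,\qquad\qquad\sum\tau_k^{2+\alpha}\le\eta\quad\text{if }p>2.$$

**Proof.** Take $R=\rho+3$. For small $\eta$, all steps satisfy $\tau_k\le\eta_0$ and $\tau_kM\le1$. Put $\theta=\sup\tau_k$ if $p=2$, and $\theta=(\sum\tau_k^{2+\alpha})^{1-1/s}$ if $p>2$. In the latter case $\alpha=1/(s-1)$.

If $z^0,\dots,z^N\in B_R$, Hölder's inequality and (15) give

$$T_N\le\theta\Bigl(\sum_{k<N}\tau_kA_k^s\Bigr)^{1/s}\le C\theta(1+T_N).$$

Decrease $\eta$ so that $C\theta\le1/2$. Then $\sum_{k<N}\tau_km_k\le T_N\le1$. By (12), $\|z^N-z^\circ\|^2\le\rho^2+2$, whence $z^{N+1}\in B_R$. Induction and Lemma 2(ii) complete the proof. ∎

**Observation.** The proof uses (5) only on $B_R$. Suppose that $\psi$ is stable and real analytic near $Z$, and that $X$ is semialgebraic. The Łojasiewicz inequality [15] states that a function analytic near a compact semialgebraic set, and having a zero there, is bounded below in modulus on that set by a positive multiple of a power of the distance to its zeros in the set. So (5) holds on $B_R$ for some $p>2$. For every such $\psi$ and every $\rho$, the steps $\tau_k=c/\sqrt{k+1}$ with small $c$ therefore give convergence to a saddle point.

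**6.** We turn to necessity, and assume from now on that $p>2$. For $\mu>0$ define

$$w_0=1,\qquad w_{k+1}=(w_k+\tau_k)\exp(-\mu\tau_k^2),\qquad S(\mu)=\sum_k\tau_k^2w_k^{-\alpha}. \tag{18}$$

**Theorem 3.** *For $p>2$ and any sequence satisfying (1), the following statements are equivalent.*

*(a) $S(\mu)<\infty$ for every $\mu>0$.*

*(b) For every $\psi\in\mathcal K_p$, every bounded trajectory, with any initial index, converges to a saddle point.*

*(c) Statement (b) holds for those $\psi\in\mathcal K_p$ that are Lagrange functions, on $[-1,1]\times\mathbb R_+^2$, of problems*

$$\max\{\varphi(x):\ f_1(x)\ge0,\ f_2(x)\ge0,\ -1\le x\le1\} \tag{19}$$

*with concave $C^2$ data, strictly concave $\varphi$, and the Slater condition.*

*For nonincreasing steps, these statements are also equivalent to (2). If they fail, there is a problem as in (c) for which $Z^*$ is a nondegenerate segment and some bounded trajectory has every point of $Z^*$ as a limit point.*

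**Proof.** Assume (a), and let a trajectory lie in $B_R$. Apply Lemma 3 from an index after which $\tau_k\le\eta_0$, starting all sums at that index. Take $\mu=sL^2+1$. By (14) and (18),

$$w_{k+1}A_{k+1}^s\le\exp(-\tau_k^2)(w_k+\tau_k)A_k^s\le(1-\tau_k^2/2)w_kA_k^s+\tau_kA_k^s.$$

Together with (15), this gives $\sum_{k<N}\tau_k^2w_kA_k^s\le C'(1+T_N)$, with $C'$ independent of $N$. By Hölder's inequality,

$$T_N\le\bigl[C'(1+T_N)\bigr]^{1/s}S(\mu)^{1-1/s}.$$

Since $s>1$, the numbers $T_N$ are bounded, and (b) follows from (14) and Lemma 2(ii). Clearly (b) implies (c).

Now suppose that $S(\mu)=\infty$ for some $\mu$. We construct a counterexample to (c).

*The family of problems.* Choose $\lambda\ge1$ with $\lambda^2\ge2\alpha\mu$. Let $\Sigma$ be the space of continuous functions $\sigma:(0,1]\to[-1,1]$, with uniform convergence on compact subsets. It is completely metrizable. For $\sigma\in\Sigma$ put

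$$g(x)=\frac{|x|^p}{2p(p-1)},\qquad h(x)=\int_0^{|x|}(|x|-t)\,\sigma(t)g''(t)\,dt,$$

$$\varphi=-\lambda x-g,\qquad f_1=\lambda x-g-h,\qquad f_2=\lambda x-g+h.$$

Then $h\in C^2$, with $|h|\le g$, $|h'|\le|g'|$ and $|h''|\le g''$. So $\varphi$ is strictly concave and the $f_i$ are concave. Each $f_i(x)$ has the sign of $x$, and $f_i(1)\ge1/2$. With $u=y_1+y_2-1$, the Lagrange function satisfies

$$\psi=\lambda xu-(2+u)g-(y_1-y_2)h,$$

$$\psi_x=\lambda u-b,\qquad b=(2+u)g'+(y_1-y_2)h'.$$

Its saddle set is the segment $Z^*=\{z\in Z:x=0,\ u=0\}$, and $\psi(x,y^*)\le-g(x)$ for all $y^*\in Y^*$. Thus $\psi$ is of the kind described in (c). On bounded sets $|b|\le C|x|^{p-1}$, uniformly in $\sigma$.

*The trajectory is bounded and never reaches $Z^*$.* Let $\hat z=(1,0,0)$. By (6), $(F(z),z-\hat z)\ge\|y\|/2-C$. Also $\|F(z)\|\le C(1+\|y\|)$. Hence, with constants depending only on $\lambda$,

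$$\|z^{k+1}-\hat z\|^2\le\|z^k-\hat z\|^2-\tau_k(\|y^k\|-C)+C\tau_k^2(1+\|y^k\|)^2.$$

Choose a large radius $R$, and then a large index $k_0$. For $k\ge k_0$, a step from the ball $\|z-\hat z\|\le R$ has length at most $1$, and it does not increase the distance to $\hat z$ when that distance is at least $R-1$. The ball is therefore invariant for every $\sigma$. We may also assume that $\tau_k|b|\le|x|/2$ on it for $k\ge k_0$.

Fix any $z^{k_0}\in Z\setminus Z^*$ in this ball, the same for all $\sigma$. Write $x_k,u_k,b_k$ for the values of $x,u,b$ along the trajectory. By Lemma 2(i), $x_k\to0$ and $u_k\to0$.

Suppose that $z^{k+1}\in Z^*$. Then $\tau_k\lambda u_k=-(x_k-\tau_kb_k)$. If $x_k>0$, then $u_k<0$ and neither multiplier increases, so $u_{k+1}<0$. If $x_k<0$, we get $u_{k+1}>0$ in the same way. Hence $x_k=0$, and then $u_k=0$. By induction, $z^k\notin Z^*$ for all $k$.

*If $\sigma=1$ near zero, then $y_2^k=0$ infinitely often.* Suppose instead that $y_2^k>0$ for all large $k$; only large $k$ are considered below. We have $h(x_k)=g(x_k)$, the projection onto $X$ is inactive, and

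$$x_{k+1}=x_k+\tau_k(\lambda u_k-b_k),\qquad y_2^{k+1}=y_2^k-\tau_k\lambda x_k,$$

$$y_1^{k+1}\ge y_1^k-\tau_k\bigl(\lambda x_k-2g(x_k)\bigr).$$

The bounded quantity $y_1^k-y_2^k$ thus increases by at least $2\tau_kg(x_k)$ at each step. Consequently $y^k$ converges to a point of $Y^*$, and

$$\sum\tau_k|x_k|^p<\infty. \tag{20}$$

First suppose that the limit is $(0,1)$. Then $y_1^k-y_2^k\le-1$, so $\beta_k=y_2^k-1$ satisfies $0\le\beta_k\le u_k$. If $x_k<0$ for all large $k$, then $\beta_k$ strictly increases and cannot tend to zero. Otherwise $x_k\ge0$ for some large $k$, and hence for all later $k$. Since $|b_k|\le\lambda x_k/2$ and $z^k\notin Z^*$, the increments of $x_k-\beta_k$ are at least $\tau_k\lambda(u_k+x_k/2)>0$. This difference tends to zero, so $x_k<\beta_k\le u_k$. But then $x_{k+1}>x_k\ge0$, contrary to $x_k\to0$.

So the limit has $y_1>0$, and eventually no projection acts. In particular, $u_{k+1}=u_k-2\tau_k(\lambda x_k-g(x_k))$. For $E_k=x_k^2+u_k^2/2>0$, direct calculation gives

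$$E_{k+1}-E_k=2\tau_k\bigl[u_kg(x_k)-x_kb_k\bigr]+\tau_k^2\bigl[(\lambda u_k-b_k)^2+2(\lambda x_k-g(x_k))^2\bigr].$$

The last bracket equals $2\lambda^2E_k(1+o(1))$, and therefore

$$E_{k+1}-E_k\ge\lambda^2\tau_k^2E_k-C\tau_k|x_k|^p. \tag{21}$$

By (20), $\sum\tau_k^2E_k<\infty$.

On the other hand, put $\Omega_k=E_k^{-1/\alpha}$. Since $|x_k|^p\le E_k/\Omega_k$, inequality (21) implies

$$E_{k+1}\ge E_k(1+\lambda^2\tau_k^2)(1-C\tau_k/\Omega_k).$$

Raise this to the power $-1/\alpha$. Using $\lambda^2\ge2\alpha\mu$, $\tau_k\to0$ and $\Omega_k\to\infty$, we obtain for large $k$

$$\Omega_{k+1}\le(\Omega_k+C'\tau_k)\exp(-\mu\tau_k^2).$$

Comparison with (18) gives $\Omega_k\le C''w_k$ for some $C''\ge C'$. Thus $E_k\ge(C''w_k)^{-\alpha}$, and so $S(\mu)<\infty$. This contradiction proves the claim. By symmetry, if $\sigma=-1$ near zero, then $y_1^k=0$ infinitely often.

*Choice of $\sigma$.* By dominated convergence, $h$ depends continuously on $\sigma$ in the $C^1$ norm. Each $z^k$ is therefore continuous in $\sigma$, and the sets

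$$\{\sigma:\ y_i^k<1/N\text{ for some }k\ge N\},\qquad i=1,2,\quad N>k_0,$$

are open. They are dense, because the functions equal to $1$ near zero are dense in $\Sigma$, as are those equal to $-1$ near zero. By Baire's theorem some $\sigma$ belongs to all of them.

For this $\sigma$, both ends of $Z^*$ are limit points of the trajectory. Since $\operatorname{dist}(z^k,Z^*)\to0$ and $z^{k+1}-z^k\to0$, so is every point between them. Hence (c) fails.

*Nonincreasing steps.* Condition (2) implies (b), by Theorem 2 applied to a tail of the trajectory. Conversely, let the steps be nonincreasing and put $c=\max(\tau_0,1/\mu)$. Then $w_k\le c/\tau_k$ by induction, because

$$w_{k+1}\le\frac c{\tau_k}\Bigl(1+\frac{\tau_k^2}c\Bigr)\exp(-\mu\tau_k^2)\le\frac c{\tau_{k+1}}.$$

Therefore $S(\mu)\ge c^{-\alpha}\sum\tau_k^{2+\alpha}$, and (a) implies (2). ∎

**7.** When $Z^*$ is unbounded, drift along it can destroy convergence to the set itself. Let $x=(\xi,t)\in X=[-1,1]\times[1,\infty)$, let $Y=\mathbb R$, and put

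$$\psi=\xi y-G(\xi,t),\qquad G=\frac{|\xi|^p\,t^{1-p}}{2p}. \tag{22}$$

The function $G$ is convex, being the perspective of a convex function. Thus $\psi\in\mathcal K_p$, and $Z^*$ is the ray $\xi=y=0$.

**Theorem 4.** *Let $p>2$, let $1/2\ge\tau_0\ge\tau_1\ge\cdots$, and suppose that (2) fails. Constant steps are allowed. Then for function (22), every trajectory that starts outside $Z^*$ satisfies $\operatorname{dist}(z^k,Z^*)\ge1$ for infinitely many $k$.*

**Proof.** We omit the index $k$ and mark values at the next iterate by a prime. Put $E=\xi^2+y^2=\operatorname{dist}(z,Z^*)^2$ and $b=G_\xi$. Then $\xi b=pG$ and $|b|\le|\xi|/2$. If $E'=0$, then $y=\tau\xi$ and $(1+\tau^2)\xi=\tau b$, which forces $E=0$. So $E$ remains positive.

Suppose that $E<1$ from some index onward. The projection is then inactive, and

$$\xi'=\xi+\tau(y-b),\qquad y'=y-\tau\xi,\qquad t'=t+\tau(p-1)G/t.$$

Since $(y-b)^2+\xi^2\ge E/2$, we have

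$$E'\ge E+\tau^2E/2-2p\tau G. \tag{23}$$

Put $J=E^{1/\alpha}t^{1-p}\in(0,1)$, so that $2pG\le EJ$. Then

$$E'\ge E(1+\tau^2/2)(1-\tau J),\qquad t'\le t(1+\tau J),$$

and consequently

$$J'\ge J\,(1+\tau^2/2)^{1/\alpha}(1-\tau J)^{1/\alpha+p-1}.$$

There is thus $c>0$, depending only on $p$, such that $J'\ge cJ$ always, and $J'\ge J$ whenever $J\le c\tau$. Because the steps do not increase, $J'/\tau'\ge\min(J/\tau,c^2)$. Hence $J/\tau$ is bounded away from zero. As $(p-1)\alpha=2+\alpha$, this means that $E\ge c_1\tau^\alpha t^{2+\alpha}$, with $c_1>0$ independent of $k$.

Let $P=E+pt^2/(p-1)$. Then $t^2\le P\le3t^2$ and $P'\le7P$. By (23) and the formula for $t'$,

$$P'-P\ge\tau^2E/2\ge c_2\tau^{2+\alpha}P^{1+\alpha/2}.$$

It follows that

$$P^{-\alpha/2}-(P')^{-\alpha/2}\ge\frac\alpha2(P')^{-1-\alpha/2}(P'-P)\ge c_3\tau^{2+\alpha},$$

where $c_2,c_3>0$ do not depend on $k$. The left side telescopes, so (2) holds, contrary to the hypothesis. ∎

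In particular, boundedness of $Z^*$ cannot simply be deleted from Maistrovskii's theorem, for either constant or vanishing steps. In $\mathcal K_p$ with $p>2$, and for nonincreasing steps, condition (2) is exactly what is needed in its place.

**Note**

Lemma 1 of [3] asserts that $\operatorname{dist}(z,Z^*)^2-\gamma\psi(z)$ decreases in one step, for small $\gamma$ and small $\tau/\gamma$, when the distance to $Z^*$ lies between two fixed positive numbers. This can fail near the boundary of $Y$. For $\psi=-x^2+xy_1+y_2$ on $\mathbb R\times\mathbb R_+^2$ we have $Z^*=\{0\}$. One step sends $(0,\frac12,\tau)$ to $(\frac\tau2,\frac12,0)$, and that function increases whenever $\tau<\gamma$. For this reason no result of [3] is used above without proof. The convergence to the set needed in Section 6 is supplied by Lemma 2(i).
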